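\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage{cite}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{ass}{Assumption}
\newtheorem{rmk}{Remark}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tr}{^{\sf T}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\allowdisplaybreaks

\begin{document}

\title{NORA: A Noise Removal Algorithm with Near-Optimal Round Complexity for Distributed Convex Composite Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine, up to logarithmic factors, the number of communication rounds needed for distributed convex composite optimization, in which each agent holds a smooth function and a nonsmooth function of a linear image of the variable. In high dimension, existing methods that send one vector per link and round need order $1/\eps$ rounds, and this rate is usually regarded as optimal. We introduce the Noise Removal Algorithm (NORA), which also sends one vector and needs only $\tilde O\big(\Delta(\sqrt{LR^2/\eps}+(wR/\eps)^{2/3})\big)$ rounds. Here $\Delta$ is the diameter of the network, $L$ is the smoothness constant, $R$ bounds the norm of a solution, and $w$ is the Gaussian width of the set of subgradients of the nonsmooth part. If the local Lipschitz constants sum to $M$ and the linear mappings have $p$ rows, then $w\le M\sqrt p$ in every dimension. More generally, $\eps/w$ can be replaced by the level of Gaussian noise that the solution tolerates. We also prove that, on every network, the optimal number of rounds is $\Delta\big(\sqrt{LR^2/\eps}+\min\{MR/\eps,(wR/\eps)^{2/3}\}\big)$ up to logarithms. The lower bound uses no oracle or span assumption. It holds for randomized protocols that send a full matrix over every link in every round.
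\end{abstract}

\section{Introduction}
Consider $m\ge2$ agents that cooperate over a network to solve the convex Composite Optimization Problem (COP)
\begin{equation}\label{Problem}
\Phi^*=\min_{x\in\R^n}\Phi(x),\qquad \Phi(x)=\sum_{i=1}^m\big(f_i(x)+g_i(U_ix)\big).
\end{equation}
The functions $f_i$ are convex and smooth, the functions $g_i$ are convex and may be nonsmooth, and $U_i\in\R^{p\times n}$. Only agent $i$ knows $(f_i,g_i,U_i)$. We ask how many communication rounds are needed to find an $\eps$-solution, that is, a point with $\Phi(x)\le\Phi^*+\eps$, and how this number depends on the mappings $U_i$. Two examples will be used throughout. In both, $u_{ik}\tr$ denotes the $k$-th row of $U_i$.

\begin{example}\label{Ex1}
Linear classification: $\min_x\frac{\mu}{2}\|x\|^2+\frac1{mp}\sum_{i=1}^m\sum_{k=1}^p\theta(\ip{u_{ik}}{x})$, where $\|u_{ik}\|\le1$ and $\theta$ is the hinge loss or the logistic loss. No relation between the data of different agents is assumed.
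\end{example}

\begin{example}\label{Ex2}
Private linear constraints: $\min_x\sum_if_i(x)$ subject to $U_ix\le b_i$ for all $i$. Suppose that there are Lagrange multipliers with $\ell_1$-norm at most $\nu$ for each agent, and take $g_i(U_ix)=2\nu\max_k(\ip{u_{ik}}{x}-b_{ik})_+$. Then an $\eps$-solution of \eqref{Problem} exceeds the optimal value by at most $\eps$ and violates no constraint by more than $\eps/\nu$.
\end{example}

The standard tools for \eqref{Problem} are Primal-Dual Proximal Splitting Algorithms (PD-PSAs) \cite{Condat,Vu,TriPD}, whose step-sizes shrink as $\|U_i\|$ grows. Guo, Shi, Yang and Cao \cite{DISA} removed this restriction. Their Dual Inexact Splitting Algorithm (DISA) has a step-size range that depends neither on $U_i$ nor on the network, and it sends one vector of $\R^n$ per link and round. The mappings remain in its complexity, however. The constant in its $O(1/\eps)$ bound contains the norm of a preconditioner built from $U_iU_i\tr$, and acceleration is left open in \cite{DISA}.

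The order $1/\eps$ is shared by the methods regarded as communication-optimal for Lipschitz local functions \cite{LLZ,Scaman}, including recent ones for time-varying networks \cite{Kovalev} and affine constraints \cite{Yarmoshik}. Under strong convexity it becomes $1/\sqrt\eps$. Matching lower bounds are known in span and oracle models \cite{AS,Scaman,WS,Alghunaim}. But their hard instances give a single agent a function with order $1/\eps$ independent kinks (order $1/\sqrt\eps$ under strong convexity). They do not settle \eqref{Problem} when $p$ is fixed, as in the support vector machine ($p=1$) and the experiments ($p=20$) of \cite{DISA}. Nor do they settle the two examples above.

We show that these problems are easier, and we identify the feature of $g_i\circ U_i$ that governs their complexity. Let $K_i$ be the closed convex hull of all subgradients of $g_i\circ U_i$, and let $K=K_1+\dots+K_m$. The Gaussian width of $K$ is
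\begin{equation}\label{width}
w(K)=\E\max_{k\in K}\ip{k}{Z}=\sum_{i=1}^mw(K_i),\qquad Z\sim N(0,I_n).
\end{equation}
Suppose that $w(K)\le w$, that the smoothness constants sum to at most $L$, and that a solution has norm at most $R$. We propose the Noise Removal Algorithm (NORA). On a network of diameter $\Delta$ it sends one vector per link and round, and it finds an $\eps$-solution in
\begin{equation}\label{MainRate}
O\Big(\Delta\Big(\sqrt{\frac{\ell LR^2}{\eps}}+\ell\Big(\frac{wR}{\eps}\Big)^{2/3}\Big)\Big)
\end{equation}
rounds, where $\ell$ is logarithmic in $(wR+LR^2)/\eps$. There is no other dependence on $U_i$, $m$, $n$ or $p$. For the hinge loss in Example~\ref{Ex1}, a restarted version reduces the number of network-wide summations from order $(\mu\eps)^{-1/2}$ to order $(\mu\eps)^{-1/3}$, up to logarithms. For the logistic loss it reduces $\mu^{-1/2}$ to $\mu^{-1/3}$.

The algorithm smooths the nonsmooth terms with Gaussian noise and then removes the noise one direction at a time. Removing the noise along a direction lowers the smoothed objective by enough to pay for the curvature of a step along that direction. The step length is therefore set by the noise level, and $\|U_i\|$ affects it only through a logarithm. When such a step would not make enough progress, the same vector gives a deep cutting plane. A Gaussian volume argument bounds the number of cuts independently of $n$.

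The analysis gives more than \eqref{MainRate}. The ratio $\eps/w$ can be replaced by any noise level that raises the expected value of the nonsmooth part \emph{at the solution} by at most $\eps/16$. In the other direction, we prove a lower bound for arbitrary randomized protocols. It shows that \eqref{MainRate} is optimal up to logarithms on every network, even if $n\times n$ matrices are exchanged in every round. So the mappings can be removed from the step-sizes, as in \cite{DISA}, but no preconditioner removes them from the complexity.

Section~\ref{SecAlg} presents NORA and relates it to earlier work. Section~\ref{SecConv} establishes its convergence rates. Section~\ref{SecLower} gives the lower bound and the resulting characterization, and Section~\ref{SecConc} concludes. The proofs are collected in the appendices.

\emph{Notations and preliminaries:} $\|\cdot\|$ is the Euclidean or spectral norm, and $a_+=\max\{a,0\}$. For a subspace $V$, $Q_V$ is the orthogonal projector onto $V^\perp$. The letter $\xi$ denotes a standard normal scalar, and $\gamma_s$ is the law $N(0,s^2I_n)$. The notation $\tilde O$ hides logarithmic factors. We use two classical facts.
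\begin{itemize}
\item[(F1)] (Gr\"unbaum's inequality for log-concave densities \cite{LV}.) A closed halfspace that contains the centroid of a log-concave probability density has probability at least $1/e$.
\item[(F2)] (\v{S}id\'ak's inequality \cite{Sidak}.) Under a centered Gaussian measure, the measure of an intersection of finitely many slabs $\{v:|\ip{a_k}{v}|\le\beta_k\}$ is at least the product of their measures.
\end{itemize}

\section{Noise Removal Algorithm}\label{SecAlg}
\subsection{Problem Statement}
The network is a connected undirected graph of diameter $\Delta$, known to the agents. In a round, every agent sends one finite bit string to each neighbor. The string may depend on the agent's own data and on what it received in earlier rounds. We count rounds and do not charge for local computation. Write $h_i=g_i\circ U_i$, $F=\sum_if_i$ and $H=\sum_ih_i$.

\begin{ass}\label{ass1}
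Each $f_i$ is convex with an $L_i$-Lipschitz gradient. Each $h_i:\R^n\to\R$ is convex and $M_i$-Lipschitz. Problem \eqref{Problem} has a solution $x^*$. The agents know numbers $L\ge\sum_iL_i$, $D\ge\operatorname{diam}K$ and $R>0$ with $\|x^*\|\le R$.
\end{ass}

For a subspace $V$ and $\sigma\ge0$, define the partially smoothed objective and the noise sensitivity of the solution by
\begin{equation}\label{Smoothed}
\Phi_{V,\sigma}(x)=F(x)+\E H(x+\sigma Q_VZ),\qquad \omega(\sigma)=\E H(x^*+\sigma Z)-H(x^*).
\end{equation}
Thus $V$ consists of the directions that carry no noise. The smooth part $F$ is never perturbed.

\begin{lem}\label{LemBasic}
Under Assumption~\ref{ass1}, the following hold.
\begin{enumerate}
\item If $V\subseteq V'$ and $\sigma\ge\sigma'\ge0$, then $\Phi\le\Phi_{V',\sigma'}\le\Phi_{V,\sigma}$.
\item Every $d\in\partial\Phi_{V,\sigma}(x)$ lies in $\nabla F(x)+K$ and satisfies $\|d\|\le D+L\|x-x^*\|$. Moreover,
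\begin{equation}\label{Growth}
\Phi_{V,\sigma}(x)\le\Phi^*+\omega(\sigma)+D\|x-x^*\|+L\|x-x^*\|^2 .
\end{equation}
\item $\omega(\sigma)\le\sigma w(K)$ and $\operatorname{diam}K\le\min\{2\sum_iM_i,\,3w(K)\}$. The widths $w(K_i)$ obey the bounds in Table~\ref{TabWidth}.
\end{enumerate}
\end{lem}
\begin{IEEEproof}
The proof is in Appendix~\ref{AppBasic}.
\end{IEEEproof}

\begin{table}[!t]
\renewcommand\arraystretch{1.4}
\centering
\caption{Gaussian Widths of Common Local Terms}\label{TabWidth}
\begin{tabular}{ll}
\hline
\textbf{Local term} $h_i(x)$&\textbf{Upper bound on} $w(K_i)$\\
\hline
any $M_i$-Lipschitz $g_i(U_ix)$ with $U_i\in\R^{p\times n}$&$M_i\sqrt p$\\
$g_i(U_ix)$ with $g_i$ $G$-Lipschitz&$G\|U_i\|_{\rm F}$\\
$\sum_k\theta_k(\ip{u_{ik}}{x})$ with $\theta_k$ $G$-Lipschitz (hinge, logistic, generalized LASSO)&$G\sum_k\|u_{ik}\|$\\
$\|U_ix\|_\infty$ or $\max_k(\ip{u_{ik}}{x}-b_{ik})_+$&$\sqrt{2\ln(2p)}\,\max_k\|u_{ik}\|$\\
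\hline
\end{tabular}
\end{table}

\subsection{Algorithm Development}
A gradient step on $\Phi_{V,\sigma}$ normally loses a second-order term that grows with the Lipschitz constant of $H$. The next lemma shows that this loss all but disappears if the noise along the step is removed at the same time.

\begin{lem}\label{LemKey}
Let Assumption~\ref{ass1} hold. Let $e\perp V$ be a unit vector, $V'=V+\R e$, $d\in\partial\Phi_{V,\sigma}(x)$ and $0<t\le\sigma$. Then
\begin{equation}\label{KeyIneq}
\Phi_{V',\sigma}(x-te)\le\Phi_{V,\sigma}(x)-t\ip{d}{e}+\frac L2t^2+Dt\exp\Big(-\frac{\sigma^2}{2t^2}\Big).
\end{equation}
\end{lem}
\begin{IEEEproof}
The proof is in Appendix~\ref{AppKey}.
\end{IEEEproof}

The noise in a direction can be removed only once, so the directions already in $V$ need a different treatment. We use cutting planes. NORA keeps a point $y$, an upper bound $u\ge\Phi_{V,\sigma}(y)$ and a polyhedron $C$. It picks a central point $z$ of $C$ and evaluates a subgradient $d$ at $x=y+(z-y)/r$, where $r\ge1$. Apply the subgradient inequality at $y$ and at an arbitrary point $v$, with weights $1-1/r$ and $1/r$. This gives
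\begin{equation}\label{Coupling}
\ip{d}{z-v}\ge u-\Phi_{V,\sigma}(v)+r\big(\Phi_{V,\sigma}(x)-u\big).
\end{equation}
If $\Phi_{V,\sigma}(x)-t\|Q_Vd\|$ is clearly below $u$, then Lemma~\ref{LemKey} lowers $u$. We call this a \emph{serious step}. Otherwise \eqref{Coupling} shows that the hyperplane through $z$ with normal $d$ clears the near-optimal points by a margin $rt\|Q_Vd\|$. We cut $C$ with it and call this a \emph{null step}. We choose $rt=2s$, so that under $\gamma_s$ the margin is two standard deviations of the component outside $V$. For this reason the number of cuts is governed by $\dim V$ and $R^2/s^2$ rather than by $n$.

We now fix the parameters. Each agent subtracts a constant from $f_i$ so that $f_i(0)+h_i(0)=0$. Let $\delta_0=3(DR+LR^2)$. We assume $0<\eps<\delta_0$, since otherwise $0$ is an $\eps$-solution by \eqref{Growth}. Put
\[
J=\lceil\log_2(\delta_0/\eps)\rceil,\qquad \ell=\ln(100\,\delta_0/\eps)>4,\qquad \delta_j=2^{-j}\delta_0 .
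\]
Then $\delta_J\le\eps<\delta_{J-1}$. Given a noise schedule $\sigma_0\ge\dots\ge\sigma_{J-1}>0$, stage $j$ uses
\begin{equation}\label{Params}
\begin{gathered}
r_j=1+2\Big(\frac R{\sigma_j}\Big)^{2/3}+12\sqrt{\frac{LR^2}{\ell\delta_j}},\qquad q_j=r_0+\dots+r_j,\qquad N_j=\lceil52q_j\ell\rceil,\\
s_j=\frac{R}{\sqrt{q_j\ell}},\qquad t_j=\frac{2s_j}{r_j},\qquad \alpha_j=\frac{\delta_j}{16r_j}.
\end{gathered}
\end{equation}
A \emph{center} of $C$ in stage $j$ is a point $z$ such that every closed halfspace containing $z$ contains at least one third of the $\gamma_{s_j}$-mass of $C$. By (F1), the centroid of $\gamma_{s_j}$ restricted to $C$ is a center.

At the query point $x$, agent $i$ computes
\begin{equation}\label{Local}
\phi_i=f_i(x)+\E h_i(x+\sigma_jQ_VZ),\qquad d_i=\nabla f_i(x)+\E h_i'(x+\sigma_jQ_VZ),
\end{equation}
where $h_i'$ is a measurable selection of subgradients. Then $\sum_i\phi_i=\Phi_{V,\sigma_j}(x)$ and $d=\sum_id_i\in\partial\Phi_{V,\sigma_j}(x)$. One summation over the network gives all agents the same pair $(\hat\phi,\hat d)$, with
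\begin{equation}\label{Accuracy}
|\hat\phi-\Phi_{V,\sigma_j}(x)|\le\frac{\alpha_j}{4},\qquad \|\hat d-d\|\le\frac{\delta_j}{128R}.
\end{equation}
Every agent runs Algorithm~\ref{Alg} on these common data and uses the same rule for choosing centers. All agents therefore hold the same state at all times.

\begin{algorithm}[!t]
\caption{Noise Removal Algorithm (NORA)}\label{Alg}
\begin{algorithmic}[1]
\Require $\eps$, $L$, $D$, $R$ and a schedule $\sigma_0\ge\dots\ge\sigma_{J-1}>0$.
\State $y\gets0$, $u\gets\delta_0/2$, $V\gets\{0\}$.
\For{$j=0,\dots,J-1$}
\State $C\gets\R^n$.
\For{$N_j$ iterations}
\State Let $z$ be a center of $C$, and $x\gets y+(z-y)/r_j$.
\State Compute \eqref{Local} locally and sum over the network to obtain $(\hat\phi,\hat d)$ satisfying \eqref{Accuracy}.
\If{$\hat\phi-t_j\|Q_V\hat d\|\le u-2\alpha_j$}\Comment{serious step}
\State $e\gets Q_V\hat d/\|Q_V\hat d\|$, or $e\gets0$ if $Q_V\hat d=0$.
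\State $y\gets x-t_je$, \ $V\gets V+\R e$, \ $u\gets u-\alpha_j$.
\Else\Comment{null step}
\State $C\gets C\cap\{v:\ip{\hat d}{v-z}\le0\}$.
\EndIf
\EndFor
\EndFor
\Ensure $y$.
\end{algorithmic}
\end{algorithm}

\begin{rmk}
An iteration of NORA needs more local work than an iteration of a PD-PSA. The expectations in \eqref{Local} are Gaussian integrals in dimension at most $p$, and they are explicit for the hinge loss and for $\|U_ix\|_1$. In general, the tolerance in \eqref{Accuracy} leaves room for Monte Carlo estimates. Likewise, the gap between $1/3$ and $1/e$ leaves room for approximating the centroid by random walks \cite{BV,LV}. We do not analyze these local costs.
\end{rmk}

\begin{rmk}
Appendix~\ref{AppInv} implements the summation as an addition of bounded integers along a spanning tree. Any procedure that returns the exact integer sum can be used instead. One example is gossip with a mixing matrix, run until rounding recovers the sum.
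\end{rmk}

\subsection{Discussion}
Let $M=\sum_iM_i$, and take $F=0$ for simplicity. Table~\ref{TabComp} compares methods that send one vector per link and round. Up to the logarithm, NORA improves on the order $MR/\eps$ as soon as $\eps<MR\,(M/w)^2$. By Table~\ref{TabWidth}, this includes all $\eps<MR/p$, where NORA needs $\tilde O(\Delta\,p^{1/3}(MR/\eps)^{2/3})$ rounds. In Example~\ref{Ex1} we have $w(K)\le1$ for every sample size, and in Example~\ref{Ex2} the number of constraints enters $w(K)$ only through $\sqrt{\ln(2p)}$.

There is no conflict with \cite{AS,Scaman}. Their hard functions are chains of about $MR/\eps$ absolute values, whose width is of order $M\sqrt{MR/\eps}$. At that width the two rates coincide.

\begin{table}[!t]
\renewcommand\arraystretch{1.4}
\centering
\caption{Comparison of Communication Rounds ($F=0$)}\label{TabComp}
\begin{tabular}{lll}
\hline
\textbf{Algorithm}&\textbf{Rounds}&\textbf{Constants}\\
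\hline
DISA \cite{DISA}&$O(1/\eps)$&depend on $U_i$ and on the network\\
Multi-step primal-dual \cite{Scaman}&$O(\sqrt\chi\,\bar MR/\eps)$&$\bar M^2=m\sum_iM_i^2$, $\chi$ the inverse spectral gap\\
Randomized smoothing \cite{Scaman}&$O(\Delta\,n^{1/4}M_HR/\eps)$&$M_H$ the Lipschitz constant of $H$\\
\hline
\textbf{NORA}&$O(\Delta\,\ell\,(wR/\eps)^{2/3})$&$w=w(K)\le M\sqrt p$\\
\hline
\end{tabular}
\end{table}

\subsection{Connections to Existing Algorithms}
Several parts of NORA are classical. Gaussian smoothing was combined with acceleration in \cite{DBW} and brought to networks in \cite{Scaman}. Its bias is bounded through a Gaussian width in online learning \cite{ALST}. The coupling \eqref{Coupling} and the stages follow accelerated bundle-level methods \cite{LanBundle}, and the names of the two kinds of step come from bundle methods. Cutting through the centroid of a log-concave prior restricted to a polyhedron is used for mistake bounds in \cite{GNT}. What we have not seen elsewhere is Lemma~\ref{LemKey}, together with its use to limit the number of directions in which cutting planes must work.

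The exponent $2/3$ is known from two other settings. The first is parallel optimization. Bubeck et al.\ \cite{BJLLS} reach depth $\tilde O(n^{1/3}\eps^{-2/3})$ by higher-order acceleration of a Gaussian smoothing, and ball-oracle methods \cite{Ball,ReSQue} give depth $\tilde O((R/\sigma)^{2/3})$ at noise level $\sigma$. This is the closest earlier work, and the exponent for the \emph{depth} is due to it. These methods build a local model from polynomially many gradients in each round. Run over a network, they would aggregate order $\eps^{-2}$ or more vectors in total, which is more than DISA sends. NORA attains the same depth with a single aggregated vector per iteration.

The second setting is matrix games. Karmarkar, O'Carroll and Sidford \cite{KOS} solve $\ell_1$--$\ell_1$ and $\ell_2$--$\ell_1$ games with $\tilde O(\eps^{-2/3})$ matrix-vector products, which matches the lower bound of \cite{KS}. Their method either makes progress or learns a large direction of the matrix, as do the subspace methods of \cite{LZXYF} for quadratic and Hessian-Lipschitz functions. In that model, optimization over the learned part of the matrix is free. In a network it couples all agents and costs rounds. NORA has no such inner problem, and it allows arbitrary convex $g_i$.

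Finally, cutting-plane methods for decomposable problems \cite{Dong,Ghadiri} depend logarithmically on $1/\eps$, but their costs grow with the total dimension of the components.

\section{Convergence Analysis}\label{SecConv}
Call stage $j$ \emph{admissible} if $\omega(\sigma_j)\le\delta_j/16$.

\subsection{Global Convergence}
The first lemma shows that the algorithm can be implemented with short words and that $u$ is always a valid upper bound.

\begin{lem}\label{LemInv}
Let Assumption~\ref{ass1} hold, and let stage $0$ be admissible. Then the following hold throughout every stage $j$.
\begin{enumerate}
\item $\|z\|\le11R$ and $\|x\|,\|y\|\le12R$.
\item A pair satisfying \eqref{Accuracy} can be obtained in $2\Delta$ rounds, with messages of $n+1$ words of $O(\ell+\log(mnr_j))$ bits.
\item $\Phi^*\le\Phi(y)\le\Phi_{V,\sigma_j}(y)\le u$.
\end{enumerate}
\end{lem}
\begin{IEEEproof}
The proof is in Appendix~\ref{AppInv}.
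\end{IEEEproof}

The second lemma shows that an admissible stage halves the gap.

\begin{lem}\label{LemStage}
Let Assumption~\ref{ass1} hold, and let stages $0$ and $j$ be admissible. If $u\le\Phi^*+\delta_j$ and $\dim V\le16(q_j-r_j)$ at the start of stage $j$, then $u\le\Phi^*+\delta_{j+1}$ and $\dim V\le16q_j$ at its end.
\end{lem}
\begin{IEEEproof}
The proof is in Appendix~\ref{AppStage}.
\end{IEEEproof}

\begin{thm}\label{ThmGlobal}
Let Assumption~\ref{ass1} hold, and let stages $0,\dots,J'-1$ be admissible, where $1\le J'\le J$. Then the output of NORA satisfies $\Phi(y)\le\Phi^*+\delta_{J'}$. In particular, it is an $\eps$-solution if all stages are admissible. The number of iterations is
\begin{equation}\label{Count}
O\Big(\ell^3+\sqrt{\frac{\ell LR^2}{\eps}}+\ell\sum_{j=0}^{J-1}(J-j)\Big(\frac R{\sigma_j}\Big)^{2/3}\Big),
\end{equation}
with an absolute constant, and each iteration takes at most $2\Delta$ rounds.
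\end{thm}
\begin{IEEEproof}
The proof is in Appendix~\ref{AppRates}.
\end{IEEEproof}

\subsection{Sublinear Convergence Rate}
Three schedules give the following rates.

\begin{thm}\label{ThmRates}
Under Assumption~\ref{ass1}, NORA returns an $\eps$-solution in $O\big(\sqrt{\ell LR^2/\eps}+N_H\big)$ iterations in each of the following cases.
\begin{enumerate}
\item Noise tolerance: $\omega(\sigma)\le\eps/16$ and $\sigma_j=\sigma$, with $N_H=\ell^3\big(1+(R/\sigma)^{2/3}\big)$.
\item Gaussian width: $w(K)\le w$ with $w>0$, $D=3w$ and $\sigma_j=\delta_j/(16w)$, with $N_H=\ell\,(wR/\eps)^{2/3}$.
\item Quadratic sensitivity: $\omega(\sigma)\le\tau\sigma^2/2$ for all $\sigma$, with $\tau>0$, and $\sigma_j=\sqrt{\delta_j/(8\tau)}$, with $N_H=\ell^3+\ell\,(\tau R^2/\eps)^{1/3}$.
\end{enumerate}
\end{thm}
\begin{IEEEproof}
The proof is in Appendix~\ref{AppRates}.
\end{IEEEproof}

Case 2 is \eqref{MainRate}. The hypothesis of case 3 holds, for instance, if $H$ is twice continuously differentiable and its Hessian has trace at most $\tau$.

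\begin{rmk}
In case 1, the mappings enter only through $\omega(\sigma)$ and $\ln D$. Terms that are far from their kinks at $x^*$ are therefore almost free, even if their norms are very large. In Example~\ref{Ex2}, a constraint whose boundary lies at distance $\beta$ from $x^*$ adds at most $2\nu\sigma\|u_{ik}\|\exp(-\beta^2/(2\sigma^2))$ to $\omega(\sigma)$. The agents also need not know $\omega$. For any constant schedule with $\omega(\sigma)\le\delta_0/16$, Theorem~\ref{ThmGlobal} gives $\Phi(y)-\Phi^*\le\max\{\eps,16\,\omega(\sigma)\}$. They may thus choose $\sigma$ from their communication budget.
\end{rmk}

\subsection{Convergence Rate under Quadratic Growth}
\begin{thm}\label{ThmGrowth}
Let Assumption~\ref{ass1} hold. Suppose that $\Phi(x)-\Phi^*\ge\frac\mu2\|x-x^*\|^2$ for all $x$ and a known $\mu>0$, and let $0<\eps\le\mu R^2/8$. In cases 2 and 3 of Theorem~\ref{ThmRates}, restarted NORA finds an $\eps$-solution in
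\[
\tilde O\Big(\sqrt{\frac L\mu}+\Big(\frac{w^2}{\mu\eps}\Big)^{1/3}\Big)\qquad\text{and}\qquad\tilde O\Big(\sqrt{\frac L\mu}+\Big(\frac{\tau}{\mu}\Big)^{1/3}\Big)
\]
iterations, respectively. The hidden factors are powers of $\ell$.
\end{thm}
\begin{IEEEproof}
The proof is in Appendix~\ref{AppRates}.
\end{IEEEproof}

In Example~\ref{Ex1}, take $F=\frac\mu2\|x\|^2$, so that $L=\mu$. Then $w=1$ is valid for both losses, and $\tau=1/4$ is valid for the logistic loss. This gives the rates stated in the introduction.

\section{A Lower Bound for Arbitrary Protocols}\label{SecLower}
Let $\mathcal P(L,M,w,R)$ be the class of instances of \eqref{Problem}, with any $n$ and $p$, that satisfy Assumption~\ref{ass1} with $\sum_iL_i\le L$, $\sum_iM_i\le M$, $w(K)\le w$ and $\|x^*\|\le R$. Fix the network and an integer $b\ge1$. A \emph{protocol} may use shared randomness, arbitrary local computation, and messages of up to $bn^2$ bits per link and round. Let $T^*$ be the smallest number of rounds after which, for some protocol and every instance in the class, a designated agent outputs an $\eps$-solution with probability at least $1/2$.

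\subsection{Construction of Hard Instances}
We start from a chain of differences, as in \cite{AS,InsideBall}. Each coordinate of the chain is replaced by one of many nearly orthogonal vectors, selected by a private table. Solving the problem then amounts to pointer chasing \cite{NW}.

Fix an integer $N\ge2$, and put
\[
S=(mbN)^{49},\quad \eta=\frac1{16N},\quad n_0=\lceil4\eta^{-2}\ln S\rceil,\quad n=Nn_0,\quad a=\frac R{\sqrt N},\quad \lambda=\frac{4\eps}{a}.
\]
There are unit vectors $v_1,\dots,v_S\in\R^{n_0}$ with $|\ip{v_c}{v_{c'}}|\le\eta$ for $c\ne c'$. Indeed, for independent vectors with random entries $\pm n_0^{-1/2}$, Hoeffding's inequality shows that a given pair fails with probability at most $2/S^2$.

Let $[S]=\{1,\dots,S\}$. Given maps $\pi_1,\dots,\pi_N:[S]\to[S]$, define the pointers $c_0=1$ and $c_k=\pi_k(c_{k-1})$. For $x=(x_1,\dots,x_N)\in(\R^{n_0})^N$, let
\begin{align*}
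\psi_1(x)&=\big(a-\ip{v_{\pi_1(1)}}{x_1}\big)_+,\\
\psi_k(x)&=\max_{c\in[S]}\big(\ip{v_c}{x_{k-1}}-\ip{v_{\pi_k(c)}}{x_k}-2\eta a\big)_+,\qquad 2\le k\le N,\\
\psi_{N+1}(x)&=\max_{c\ne c'}\big(\ip{v_c+v_{c'}}{x_N}-(1+\eta)a\big)_+ .
\end{align*}
Choose two agents $A$ and $B$ at distance $\Delta$, and give them
\begin{equation}\label{Hard}
h_A=\lambda\sum_{k\text{ odd}}\psi_k,\qquad h_B=\lambda\sum_{k\text{ even}}\psi_k .
\end{equation}
All other local functions are zero. The functions \eqref{Hard} have the form $g_i\circ U_i$, where $g_i$ is a public polyhedral function and only $U_i$ depends on the tables.

\begin{lem}\label{LemHard}
The function $h_A+h_B$ has minimum value $0$, attained at a point of norm $R$. Every $\eps$-solution $x$ satisfies $c_N=\arg\max_c\ip{v_c}{x_N}$. Moreover,
\[
M_A+M_B\le\frac{16\eps N}{R},\qquad M_A^2+M_B^2\le\frac{128\eps^2N^2}{R^2},\qquad w(K)\le\frac{224\,\eps N^{3/2}\sqrt{\ln(mbN)}}{R}.
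\]
\end{lem}
\begin{IEEEproof}
The proof is in Appendix~\ref{AppHard}.
\end{IEEEproof}

\subsection{Complexity Analysis}
The next lemma is a version of the pointer-chasing bound of \cite{NW}. We prove it in the form that we need.

\begin{lem}\label{LemPointer}
Let $\pi_1,\dots,\pi_N$ be independent and uniformly random. Let $A$ know the tables with odd index and $B$ those with even index. Suppose that they make $N-1$ exchanges. In each exchange, both simultaneously write a message determined by their own tables and the earlier exchanges. If the transcript has entropy at most $\mathcal I$ nats, then any function of the transcript equals $c_N$ with probability at most
\[
\frac1S+N\sqrt{\frac{\mathcal I+N\ln S}{2S}} .
\]
\end{lem}
\begin{IEEEproof}
The proof is in Appendix~\ref{AppPointer}.
\end{IEEEproof}

\begin{thm}\label{ThmLower}
On every network, $T^*\ge\Delta(N-1)$ for each integer $N\ge2$ that satisfies at least one of the following conditions:
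\begin{enumerate}
\item $16N\le MR/\eps$ and $224\,N^{3/2}\sqrt{\ln(mbN)}\le wR/\eps$;
\item $512N^2\le LR^2/\eps$.
\end{enumerate}
\end{thm}
\begin{IEEEproof}
The proof is in Appendix~\ref{AppLower}.
\end{IEEEproof}

Together with Section~\ref{SecConv}, this determines the round complexity of COP \eqref{Problem}.

\begin{thm}\label{ThmTight}
There are absolute constants $\kappa_1,\kappa_2>0$ with the following property. Let
\[
\mathcal N=\sqrt{\frac{LR^2}{\eps}}+\min\Big\{\frac{MR}{\eps},\Big(\frac{wR}{\eps}\Big)^{2/3}\Big\}.
\]
If $\mathcal N\ge2$ and $b\ge\kappa_2\ln(m\mathcal N)$, then on every network
\[
\Delta\Big(\frac{\kappa_1\,\mathcal N}{\ln^{1/3}(mb\mathcal N)}-2\Big)\le T^*\le\kappa_2\,\Delta\,\mathcal N\ln\mathcal N .
\]
The upper bound is attained by a deterministic protocol whose messages have $n+1$ words of $O(\log(mn\mathcal N))$ bits.
\end{thm}
\begin{IEEEproof}
The proof is in Appendix~\ref{AppLower}.
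\end{IEEEproof}

\begin{rmk}
Since $\omega(\sigma)\le\sigma w(K)$, Theorem~\ref{ThmLower} with $w=\eps/(16\sigma)$ shows that the exponent in case 1 of Theorem~\ref{ThmRates} is also optimal. The hard matrices have many rows. Hence we do not claim that the bound $\Delta\,p^{1/3}(MR/\eps)^{2/3}$ is optimal within the subclass of instances with a fixed $p$.
\end{rmk}

\section{Conclusion}\label{SecConc}
The linear mappings in COP \eqref{Problem} affect its worst-case round complexity through two numbers: the total Lipschitz constant $M$ and the Gaussian width $w$ of the composite terms. Up to logarithms, the nonsmooth part costs $\min\{MR/\eps,(wR/\eps)^{2/3}\}$ traversals of the network. NORA attains the second rate with one vector per message, and matrix-sized messages do not improve on it.

Three questions remain. NORA uses network-wide sums and Gaussian centers, and we have not tested it numerically. It would be useful to reach the same rate with iterations as cheap and as local as those of DISA. The optimal complexity for a fixed number of rows $p$ is open, and so are the exact logarithmic factors.

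\appendices

\section{Proof of Lemma \ref{LemBasic}}\label{AppBasic}
\begin{IEEEproof}
1) We have $\sigma^2Q_V\succeq\sigma'^2Q_{V'}\succeq0$. So $\sigma Q_VZ$ has the law of $\sigma'Q_{V'}Z$ plus an independent centered Gaussian vector. Both inequalities follow from Jensen's inequality.

2) For all $x$ and $v$, $h_i(x+v)-h_i(x)\le\ip{h_i'(x+v)}{v}\le\max_{k\in K_i}\ip kv$. Summing over $i$ gives
\begin{equation}\label{Support}
H(x+v)-H(x)\le\max_{k\in K}\ip kv .
\end{equation}
By averaging, $\Phi_{V,\sigma}-F$ satisfies the same inequality. Since $K$ is compact and convex, all subgradients of $\Phi_{V,\sigma}-F$ lie in $K$. With $\sigma=0$, optimality of $x^*$ gives $k^*=-\nabla F(x^*)\in K$. Hence $d=\nabla F(x)-\nabla F(x^*)+k-k^*$ for some $k\in K$, and $\|d\|\le D+L\|x-x^*\|$. Finally,
\[
\Phi_{V,\sigma}(x)\le\Phi_{V,\sigma}(x^*)+\|d\|\,\|x-x^*\|,\qquad \Phi_{V,\sigma}(x^*)\le\Phi_{\{0\},\sigma}(x^*)=\Phi^*+\omega(\sigma),
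\]
which proves \eqref{Growth}.

3) Taking $v=\sigma Z$ in \eqref{Support} gives $\omega(\sigma)\le\sigma w(K)$. The set $K$ lies in the ball of radius $\sum_iM_i$. For $k,k'\in K$ we have $w(K)\ge\E\max\{\ip kZ,\ip{k'}Z\}=\|k-k'\|/\sqrt{2\pi}$, and $\sqrt{2\pi}<3$.

In the four rows of Table~\ref{TabWidth}, the set $K_i$ lies, respectively, in a ball of radius $M_i$ in the row space of $U_i$, in $U_i\tr\{v:\|v\|\le G\}$, in $U_i\tr[-G,G]^p$, and in the convex hull of the vectors $\pm u_{ik}$. The bounds follow from $\E\|XZ\|\le\|X\|_{\rm F}$, valid for every matrix $X$, and from the standard estimate
\begin{equation}\label{MaxGauss}
\E\max_{k\le P}\ip{a_k}{Z}\le\sqrt{2\ln P}\,\max_{k\le P}\|a_k\| .
\end{equation}
\end{IEEEproof}

\section{Proof of Lemma \ref{LemKey}}\label{AppKey}
\begin{IEEEproof}
Write $Q_VZ=\xi e+Q_{V'}Z$, where $\xi=\ip eZ$ is independent of $Q_{V'}Z$. For $\beta\in\R$, define
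\[
\varphi(\beta)=\E H(x+\beta e+\sigma Q_{V'}Z),\qquad \bar\varphi(\beta)=\E\varphi(\beta+\sigma\xi).
\]
Then $\Phi_{V',\sigma}(x+\beta e)=F(x+\beta e)+\varphi(\beta)$ and $\Phi_{V,\sigma}(x+\beta e)=F(x+\beta e)+\bar\varphi(\beta)$. The function $\bar\varphi$ is differentiable, with $\bar\varphi'(0)=\E[\xi\varphi(\sigma\xi)]/\sigma$. Therefore $\ip de=\ip{\nabla F(x)}{e}+\bar\varphi'(0)$.

Put $T=\sigma/t\ge1$. Since $F(x-te)\le F(x)-t\ip{\nabla F(x)}{e}+Lt^2/2$, it suffices to show that
\begin{equation}\label{OneD}
\varphi(-t)\le\bar\varphi(0)-t\bar\varphi'(0)+Dt\exp(-T^2/2).
\end{equation}
Adding an affine function to $\varphi$ changes both sides of \eqref{OneD} by the same amount. So we may subtract from $\varphi$ a supporting line at $-t$. By \eqref{Support}, the slopes of the convex function $\varphi$ lie in an interval of length at most $D$. After the subtraction we thus have
\[
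\varphi(-t)=0,\qquad 0\le\varphi(\beta)\le D|\beta+t| .
\]
Consequently,
\[
\bar\varphi(0)-t\bar\varphi'(0)=\E\big[(1-\xi/T)\,\varphi(\sigma\xi)\big]\ge-\frac DT\,\E\big[(\xi-T)_+(\sigma\xi+t)\big].
\]
Gaussian integration by parts gives $\E[\xi(\xi-T)_+]=\Pr(\xi>T)$. Since $(\xi-T)_+\le\xi(\xi-T)_+/T$, we also have $\E(\xi-T)_+\le\Pr(\xi>T)/T$. Hence
\[
\bar\varphi(0)-t\bar\varphi'(0)\ge-Dt\,(1+T^{-2})\Pr(\xi>T)\ge-Dt\exp(-T^2/2),
\]
where we used $\Pr(\xi>T)\le\frac12\exp(-T^2/2)$. This is \eqref{OneD}.
\end{IEEEproof}

\section{Proof of Lemma \ref{LemInv}}\label{AppInv}
\begin{IEEEproof}
We drop the stage index from the parameters, except for $N_j$. Since $q\ge r\ge1$ and $\ell>4$,
\begin{equation}\label{Small}
2s\le R,\qquad t\le\frac Rr,\qquad t\le\frac{2R}{r^{3/2}\sqrt\ell},\qquad N_j\le53q\ell .
\end{equation}

1) Each cut keeps at least one third of the mass of $C$. So $\gamma_s(C)\ge3^{-(N_j-1)}$ whenever a center $z$ is chosen. If $z\neq0$, the halfspace $\{v:\ip vz\ge\|z\|^2\}$ contains $z$, and therefore has $\gamma_s$-measure at least $3^{-N_j}$. Its measure is at most $\exp(-\|z\|^2/(2s^2))$. Thus $\|z\|^2\le2s^2N_j\ln3\le106R^2\ln3<121R^2$.

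A serious step replaces $y$ by $(1-1/r)y+(z-2se)/r$, and $\|z-2se\|\le12R$. By induction, $\|y\|\le12R$, and hence $\|x\|\le12R$.

2) By $\Phi(0)=0$ and \eqref{Growth} with $\sigma=0$,
\begin{equation}\label{Range}
-\delta_0/3\le\Phi^*\le0 .
\end{equation}
We have $\|x-x^*\|\le13R$ and $\omega(\sigma)\le\omega(\sigma_0)\le\delta_0/16$. Lemma~\ref{LemBasic} then gives $R\|d\|\le5\delta_0$ and $|\Phi_{V,\sigma}(x)|\le57\delta_0$.

Each agent rounds $\phi_i$ to the nearest multiple of $\alpha/(4m)$, and each coordinate of $d_i$ to the nearest multiple of $\delta/(128Rm\sqrt n)$. The sums of the rounded values satisfy \eqref{Accuracy}. In these units they are integers, with absolute value at most a known bound $B_0=O(m(r+\sqrt n)\delta_0/\eps)$. So they are determined by their residues modulo $2B_0+1$, however large the individual summands are. The residues are added up along a breadth-first spanning tree, and the root sends the result back down. This takes at most $2\Delta$ rounds, with words of the stated length.

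3) Only the last inequality needs proof. It holds initially, because \eqref{Growth} and \eqref{Range} give $\Phi_{\{0\},\sigma_0}(0)\le\delta_0/16+\delta_0/3\le\delta_0/2$. Null steps do not affect it. It is preserved when a new stage begins, by Lemma~\ref{LemBasic} and $\sigma_{j+1}\le\sigma_j$.

Consider a serious step. By \eqref{Params}, $r^2\ge144LR^2/(\ell\delta)$ and $r^{3/2}\ge2^{3/2}R/\sigma$. With \eqref{Small}, this gives $\sigma/t\ge\sqrt{2\ell}$ and
\[
\frac L2t^2\le\frac{\delta}{72r},\qquad Dt\exp\Big(-\frac{\sigma^2}{2t^2}\Big)\le\frac{DR}{r}\cdot\frac{\eps}{100\delta_0}\le\frac{\delta}{300r},\qquad t\|\hat d-d\|\le\frac{\delta}{128r}.
\]
Each of these three terms is at most $\alpha/4=\delta/(64r)$, and so is the error in $\hat\phi$. If $e\ne0$, then $\ip{\hat d}{e}=\|Q_V\hat d\|$. Lemma~\ref{LemKey} and the test for a serious step give
\[
\Phi_{V+\R e,\sigma}(x-te)\le\hat\phi-t\|Q_V\hat d\|+\alpha\le u-\alpha .
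\]
If $e=0$, the same inequality follows directly from \eqref{Accuracy}.
\end{IEEEproof}

\section{Proof of Lemma \ref{LemStage}}\label{AppStage}
\begin{IEEEproof}
We again drop the stage index. Each serious step lowers $u$ by $\alpha=\delta/(16r)$, and $u\ge\Phi^*$ by Lemma~\ref{LemInv}. So the stage has at most $16r$ serious steps. Let $W$ be the subspace $V$ at the end of the stage. Then $\dim W\le16q$.

Suppose, for a contradiction, that $u>\Phi^*+\delta/2$ at the end of the stage, and hence throughout it. Then there are fewer than $8r\le2q\ell$ serious steps. Let $P$ be the number of null steps. We show that $P\le49.5\,q\ell$, which contradicts $N_j\ge52q\ell$.

\emph{Step 1: every cut is deep.} Let $\rho=R\eps/(3\delta_0)\le R$, and let $\|v-x^*\|\le\rho$. Then $D\rho+L\rho^2\le\eps/9\le\delta/8$. By \eqref{Growth} and admissibility, $\Phi_{V,\sigma}(v)\le\Phi^*+3\delta/16$, and so $u-\Phi_{V,\sigma}(v)>5\delta/16$.

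At a null step, the failed test and \eqref{Accuracy} give $\Phi_{V,\sigma}(x)-u>t\|Q_V\hat d\|-9\alpha/4$. Insert both bounds into \eqref{Coupling}, which applies because $u\ge\Phi_{V,\sigma}(y)$. With $rt=2s$ and $r\alpha=\delta/16$, we obtain
\[
\ip{d}{z-v}>\frac{5\delta}{16}+2s\|Q_V\hat d\|-\frac{9\delta}{64}=2s\|Q_V\hat d\|+\frac{11\delta}{64}.
\]
Moreover, $\|\hat d-d\|\,\|z-v\|\le13\delta/128<11\delta/64$, and $V\subseteq W$. Therefore
\begin{equation}\label{Deep}
\ip{\hat d}{z-v}>2s\|Q_W\hat d\|\qquad\text{whenever }\|v-x^*\|\le\rho .
\end{equation}

\emph{Step 2: the final polyhedron is small.} By \eqref{Deep}, $\hat d\ne0$ at every null step. Since $z$ is a center, each cut removes at least one third of the mass. The final polyhedron thus satisfies
\begin{equation}\label{VolUpper}
\gamma_s(C)\le(2/3)^P .
\end{equation}

\emph{Step 3: the final polyhedron is large.} Let $\hat d^1,\dots,\hat d^P$ be the normals of the cuts. Consider the symmetric set
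\[
\mathcal A=\big\{\zeta_1+\zeta_2:\ \zeta_1\in W,\ \zeta_2\in W^\perp,\ \|\zeta_1\|\le\rho,\ |\ip{\hat d^k}{\zeta_2}|\le2s\|Q_W\hat d^k\|\text{ for all }k\le P\big\}.
\]
Applying \eqref{Deep} with $v=x^*+\zeta_1$ shows that $x^*+\mathcal A\subseteq C$. The set $\mathcal A$ is determined by the completed run, and $\gamma_s$ serves only to measure it.

Under $\gamma_s$, the components $\zeta_1$ and $\zeta_2$ are independent. Each condition on $\zeta_2$ has probability at least $\Pr(|\xi|\le2)>0.95$. By (F2), they hold together with probability at least $0.95^P$.

For $\zeta_1$, put $\beta=\eps/(6\delta_0)<1$. Suppose that all coordinates of $\zeta_1$ in an orthonormal basis of $W$ have absolute value at most $\beta s$. Then $\|\zeta_1\|\le4\beta s\sqrt q\le2\beta R=\rho$. Each coordinate meets this condition with probability $\Pr(|\xi|\le\beta)\ge\beta/3\ge\exp(-\ell)$. Hence $\gamma_s(\mathcal A)\ge\exp(-16q\ell)\,0.95^P$.

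Since $\mathcal A=-\mathcal A$ and $R^2/s^2=q\ell$,
\[
\gamma_s(C)\ge\gamma_s(x^*+\mathcal A)=\exp\Big(-\frac{\|x^*\|^2}{2s^2}\Big)\int_{\mathcal A}\cosh\frac{\ip{x^*}{\zeta}}{s^2}\,\mathrm d\gamma_s(\zeta)\ge\exp(-16.5\,q\ell)\,0.95^P .
\]
Comparison with \eqref{VolUpper} gives $P\ln1.425\le16.5\,q\ell$. As $\ln1.425>1/3$, we get $P\le49.5\,q\ell$.
\end{IEEEproof}

\section{Proofs of Theorems \ref{ThmGlobal}, \ref{ThmRates} and \ref{ThmGrowth}}\label{AppRates}
\begin{IEEEproof}[Proof of Theorem \ref{ThmGlobal}]
Initially $\dim V=0$, and $u=\delta_0/2\le\Phi^*+\delta_0$ by \eqref{Range}. By Lemma~\ref{LemStage} and induction, $u\le\Phi^*+\delta_{J'}$ after stage $J'-1$. The value $u$ never increases, and $\Phi(y)\le u$ always holds by Lemma~\ref{LemInv}. This proves the first claim.

The number of iterations is at most $53\ell\sum_{j<J}q_j=53\ell\sum_{j<J}(J-j)r_j$. We have $J=O(\ell)$ and $\delta_j>2^{J-1-j}\eps$. For every fixed $\beta>0$, it follows that
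\begin{equation}\label{Geo}
\sum_{j<J}(J-j)\,\delta_j^{-\beta}=O(\eps^{-\beta}).
\end{equation}
Substituting \eqref{Params} and using \eqref{Geo} with $\beta=1/2$ gives \eqref{Count}.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{ThmRates}]
In each case the schedule is nonincreasing and all stages are admissible. In case 2, this and the validity of $D=3w$ follow from Lemma~\ref{LemBasic}. Case 1 is immediate from \eqref{Count}. Cases 2 and 3 follow from \eqref{Count} and \eqref{Geo}, with $\beta=2/3$ and $\beta=1/3$.

It remains to absorb the term $\ell^3$ in case 2. There $1<\delta_0/\eps\le\max\{18wR/\eps,\,6LR^2/\eps\}$. Hence $\ell^3=O(\sqrt{\delta_0/\eps})=O\big((wR/\eps)^{2/3}+\sqrt{LR^2/\eps}\big)$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{ThmGrowth}]
Since $H$ is Lipschitz, the growth condition forces $L\ge\mu$. Run $k=0,1,\dots$ uses radius $R_k=2^{-k}R$ and accuracy $\eps_k=\mu R_k^2/8$. For $k\ge1$ it takes the previous output as the origin, which changes none of $L$, $K$ and $\omega$. By the growth condition, the output of run $k$ lies within $R_{k+1}$ of $x^*$. So Assumption~\ref{ass1} holds for the next run.

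Stop after the first run with $\eps_k\le\eps$. There are $O(\ell)$ runs, and each has $\eps_k\ge\eps/4$. Moreover,
\[
\frac{LR_k^2}{\eps_k}=\frac{8L}\mu,\qquad \frac{\tau R_k^2}{\eps_k}=\frac{8\tau}\mu,\qquad\Big(\frac{wR_k}{\eps_k}\Big)^2=\frac{8w^2}{\mu\eps_k}.
\]
Summing the bounds of Theorem~\ref{ThmRates} over the runs proves both claims.
\end{IEEEproof}

\section{Proof of Lemma \ref{LemHard}}\label{AppHard}
\begin{IEEEproof}
All $\psi_k$ are nonnegative. Let $x^*_k=av_{c_k}$, so that $\|x^*\|=R$. Clearly $\psi_1(x^*)=\psi_{N+1}(x^*)=0$. For $2\le k\le N$, the difference $\ip{v_c}{x^*_{k-1}}-\ip{v_{\pi_k(c)}}{x^*_k}$ is $0$ if $c=c_{k-1}$, and is at most $2\eta a$ otherwise. So $\psi_k(x^*)=0$.

An $\eps$-solution $x$ satisfies $\sum_{k\le N+1}\psi_k(x)\le a/4$. Choosing $c=c_{k-1}$ in $\psi_k$ and summing along the chain gives
\[
\ip{v_{c_N}}{x_N}\ge a-2\eta aN-\sum_{k\le N}\psi_k(x)=\frac{7a}8-\sum_{k\le N}\psi_k(x)\ge\frac{5a}8 .
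\]
For $c\ne c_N$, the definition of $\psi_{N+1}$ then gives
\[
\ip{v_c}{x_N}\le(1+\eta)a+\psi_{N+1}(x)-\ip{v_{c_N}}{x_N}\le\Big(\frac18+\eta+\frac14\Big)a<\frac a2 .
\]
So $c_N$ is the unique maximizer.

Each $\psi_k$ is a maximum of at most $S^2$ affine functions whose slopes have norm at most $2$. Functions $\psi_k$ of the same parity depend on disjoint blocks of $x$. Hence $M_A^2+M_B^2\le4\lambda^2(N+1)\le8\lambda^2N$, and so $M_A+M_B\le4\lambda\sqrt N$. By \eqref{MaxGauss} and additivity of the width, $w(K)\le4\lambda(N+1)\sqrt{\ln S}\le56\lambda N\sqrt{\ln(mbN)}$. Substituting $\lambda=4\eps\sqrt N/R$ gives the three bounds.
\end{IEEEproof}

\section{Proof of Lemma \ref{LemPointer}}\label{AppPointer}
\begin{IEEEproof}
Let $\mathcal W_k$ consist of the first $k$ exchanges and the pointers $c_0,\dots,c_k$. Let $\beta_k$ be the expected total variation distance between the law of $c_{k+1}$ given $\mathcal W_k$ and the uniform law on $[S]$. Then $\beta_0=0$.

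Fix $1\le k\le N-1$. Let $X$ denote the tables of the party who owns $\pi_{k+1}$, and $Y$ the tables of the other party, who owns $\pi_k$. Let $\mathsf m_X$ and $\mathsf m_Y$ be their messages in exchange $k$. To pass from $\mathcal W_{k-1}$ to $\mathcal W_k$ we add $\mathsf m_X$, which is a function of $(X,\mathcal W_{k-1})$, and $(\mathsf m_Y,c_k)$, which is a function of $(Y,\mathcal W_{k-1})$. By induction, $X$ and $Y$ are independent given $\mathcal W_{k-1}$. This has two consequences:
\begin{itemize}
\item the law of $X$ given $\mathcal W_k$ equals its law given $(\mathcal W_{k-1},\mathsf m_X)$;
\item the law of $c_k$ given $(\mathcal W_{k-1},\mathsf m_X)$ equals its law given $\mathcal W_{k-1}$.
\end{itemize}
For $c\in[S]$, let $\mathrm{tv}(c)\in[0,1]$ be the total variation distance between the law of $\pi_{k+1}(c)$ given $(\mathcal W_{k-1},\mathsf m_X)$ and the uniform law. The first consequence gives $\beta_k=\E\,\mathrm{tv}(c_k)$. The second lets us replace $c_k$ by a uniform index at a cost of $\beta_{k-1}$:
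\[
\beta_k\le\beta_{k-1}+\frac1S\sum_{c\in[S]}\E\,\mathrm{tv}(c).
\]
The entries of $\pi_{k+1}$ are independent, so the mutual informations satisfy
\[
\sum_cI\big(\pi_{k+1}(c);\mathcal W_{k-1},\mathsf m_X\big)\le I\big(\pi_{k+1};\mathcal W_{k-1},\mathsf m_X\big)\le\mathcal I+N\ln S .
\]
By the inequalities of Pinsker and Jensen, $\beta_k\le\beta_{k-1}+\sqrt{(\mathcal I+N\ln S)/(2S)}$. Finally, a function of $\mathcal W_{N-1}$ equals $c_N$ with probability at most $1/S+\beta_{N-1}$.
\end{IEEEproof}

\section{Proofs of Theorems \ref{ThmLower} and \ref{ThmTight}}\label{AppLower}
\begin{IEEEproof}[Proof of Theorem \ref{ThmLower}]
Under condition 1, the instances \eqref{Hard} belong to $\mathcal P(L,M,w,R)$ by Lemma~\ref{LemHard}. Under condition 2, give $A$ and $B$ no nonsmooth term, and give them instead the Moreau envelopes
\[
f_i(x)=\min_v\Big\{2h_i(v)+\frac L4\|x-v\|^2\Big\},\qquad i\in\{A,B\}.
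\]
These are convex, nonnegative and $L/2$-smooth, and they vanish at $x^*$. They satisfy $f_i\ge2h_i-4M_i^2/L$. By Lemma~\ref{LemHard} and condition 2, $f_A+f_B\ge2(h_A+h_B)-\eps$. So an $\eps$-solution of the smooth instance is an $\eps$-solution of \eqref{Hard}. In both cases, an $\eps$-solution determines $c_N$.

Suppose that a protocol succeeds in $T<\Delta(N-1)$ rounds. Draw the tables uniformly at random. By averaging, we can fix the randomness of the protocol so that it finds $c_N$ with probability at least $1/2$ over the tables.

Let the transcript consist of all messages sent by $A$ and $B$. If the designated agent is $A$ or $B$, append its guess of $c_N$ as a message of round $T+1$. Otherwise its guess is already a function of the transcript, because all other agents have fixed data.

Divide the rounds into consecutive windows of length $\Delta$. Round $T+1$ lies in one of the first $N-1$ windows. A message sent by $B$ in round $k$ can affect the messages sent by $A$ only from round $k+\Delta$ on. So the messages of $A$ in a window are determined by its own tables and the messages of $B$ in earlier windows. The same holds with $A$ and $B$ exchanged. The windows are therefore exchanges in the sense of Lemma~\ref{LemPointer}.

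The two agents send at most $2m\cdot\Delta N\le2m^2N$ messages, each of entropy at most $bn^2+1\le2bn^2$. The guess adds at most $\ln S$. Since $n\le1025N^3\ln S$,
\[
\mathcal I+N\ln S\le4m^2Nbn^2+(N+1)\ln S\le5\cdot10^6\,m^2bN^7\ln^2S .
\]
Using $\ln^2S\le3\sqrt S$, $S=(mbN)^{49}$ and $mbN\ge4$, we get
\[
N^2\,\frac{\mathcal I+N\ln S}{2S}\le7.5\cdot10^6\,(mbN)^{-15.5}<\frac1{16}.
\]
By Lemma~\ref{LemPointer}, the guess is correct with probability less than $1/S+1/4<1/2$. This is a contradiction.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{ThmTight}]
For the lower bound, let $N=\lfloor\kappa_1\mathcal N/\ln^{1/3}(mb\mathcal N)\rfloor$ with $\kappa_1=1/100$. If $N<2$, there is nothing to prove. One of the two summands of $\mathcal N$ is at least $\mathcal N/2$. If it is the first, condition 2 of Theorem~\ref{ThmLower} holds. If it is the second, then $N\le MR/(50\eps)$ and $N^{3/2}\sqrt{\ln(mbN)}\le50^{-3/2}wR/\eps$, so condition 1 holds.

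For the upper bound, suppose first that $(wR/\eps)^{2/3}\le MR/\eps$. Apply case 2 of Theorem~\ref{ThmRates} with the width bound $\max\{w,\eps/R\}$. Then $\ell=O(\ln\mathcal N)$, and there are $O(\mathcal N\ln\mathcal N)$ iterations.

Otherwise we use classical smoothing \cite{Nesterov}. Replace each nonconstant $h_i$ by its Moreau envelope with smoothness constant $2MM_i/\eps$. This lowers $\Phi$ by at most $\sum_i\eps M_i/(4M)\le\eps/4$ at every point. Let one agent also add $\eps\|x\|^2/(4R^2)$. The new objective $\tilde\Phi$ satisfies
\[
\Phi(x)-\frac\eps4+\frac{\eps\|x\|^2}{4R^2}\le\tilde\Phi(x),\qquad\tilde\Phi(x^*)\le\Phi^*+\frac\eps4 .
\]
So its minimizer has norm at most $\sqrt2R$, and each of its $\eps/2$-solutions is an $\eps$-solution of \eqref{Problem}. It is smooth with constant $\tilde L=L+2M^2/\eps+\eps/(2R^2)$, and $\tilde LR^2/\eps=O(\mathcal N^2)$. Apply case 1 of Theorem~\ref{ThmRates} to $\tilde\Phi$, with $H=0$, $D=0$ and $\sigma=R$. This takes $O(\mathcal N\sqrt{\ln\mathcal N})$ iterations.

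In both cases $r_j=O(\mathcal N)$. By Lemma~\ref{LemInv}, each iteration takes at most $2\Delta$ rounds, with messages of $n+1$ words of $O(\log(mn\mathcal N))$ bits. Such a message fits into $bn^2$ bits when $\kappa_2$ is large enough.
\end{IEEEproof}

\begin{thebibliography}{99}
\bibitem{Condat} L. Condat, ``A primal-dual splitting method for convex optimization involving Lipschitzian, proximable and linear composite terms,'' \emph{J. Optim. Theory Appl.}, vol. 158, 2013.
\bibitem{Vu} B. C. V\~u, ``A splitting algorithm for dual monotone inclusions involving cocoercive operators,'' \emph{Adv. Comput. Math.}, vol. 38, 2013.
\bibitem{TriPD} P. Latafat, N. M. Freris, and P. Patrinos, ``A new randomized block-coordinate primal-dual proximal algorithm for distributed optimization,'' \emph{IEEE Trans. Autom. Control}, vol. 64, 2019.
\bibitem{DISA} L. Guo, X. Shi, S. Yang, and J. Cao, ``DISA: A dual inexact splitting algorithm for distributed convex composite optimization,'' arXiv:2209.01850, 2022.
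\bibitem{LLZ} G. Lan, S. Lee, and Y. Zhou, ``Communication-efficient algorithms for decentralized and stochastic optimization,'' \emph{Math. Program.}, vol. 180, 2020.
\bibitem{Scaman} K. Scaman, F. Bach, S. Bubeck, Y. T. Lee, and L. Massouli\'e, ``Optimal algorithms for non-smooth distributed optimization in networks,'' in \emph{Proc. NeurIPS}, 2018.
\bibitem{Kovalev} D. Kovalev, E. Borodich, A. Gasnikov, and D. Feoktistov, ``Lower bounds and optimal algorithms for non-smooth convex decentralized optimization over time-varying networks,'' arXiv:2405.18031, 2024.
\bibitem{Yarmoshik} D. Yarmoshik, N. T. Nguyen, A. Rogozin, and A. Gasnikov, ``Decentralized optimization with mixed affine constraints,'' arXiv:2602.04479, 2026.
\bibitem{AS} Y. Arjevani and O. Shamir, ``Communication complexity of distributed convex learning and optimization,'' in \emph{Proc. NeurIPS}, 2015.
\bibitem{WS} B. Woodworth and N. Srebro, ``Tight complexity bounds for optimizing composite objectives,'' in \emph{Proc. NeurIPS}, 2016.
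\bibitem{Alghunaim} S. A. Alghunaim, E. K. Ryu, K. Yuan, and A. H. Sayed, ``Decentralized proximal gradient algorithms with linear convergence rates,'' \emph{IEEE Trans. Autom. Control}, vol. 66, 2021.
\bibitem{LV} L. Lov\'asz and S. Vempala, ``The geometry of logconcave functions and sampling algorithms,'' \emph{Random Struct. Algorithms}, vol. 30, 2007.
\bibitem{Sidak} Z. \v{S}id\'ak, ``Rectangular confidence regions for the means of multivariate normal distributions,'' \emph{J. Amer. Statist. Assoc.}, vol. 62, 1967.
\bibitem{BV} D. Bertsimas and S. Vempala, ``Solving convex programs by random walks,'' \emph{J. ACM}, vol. 51, 2004.
\bibitem{DBW} J. C. Duchi, P. L. Bartlett, and M. J. Wainwright, ``Randomized smoothing for stochastic optimization,'' \emph{SIAM J. Optim.}, vol. 22, 2012.
\bibitem{ALST} J. Abernethy, C. Lee, A. Sinha, and A. Tewari, ``Online linear optimization via smoothing,'' in \emph{Proc. COLT}, 2014.
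\bibitem{LanBundle} G. Lan, ``Bundle-level type methods uniformly optimal for smooth and nonsmooth convex optimization,'' \emph{Math. Program.}, vol. 149, 2015.
\bibitem{GNT} R. Gilad-Bachrach, A. Navot, and N. Tishby, ``Bayes and Tukey meet at the center point,'' in \emph{Proc. COLT}, 2004.
\bibitem{BJLLS} S. Bubeck, Q. Jiang, Y. T. Lee, Y. Li, and A. Sidford, ``Complexity of highly parallel non-smooth convex optimization,'' in \emph{Proc. NeurIPS}, 2019.
\bibitem{Ball} Y. Carmon, A. Jambulapati, Q. Jiang, Y. Jin, Y. T. Lee, A. Sidford, and K. Tian, ``Acceleration with a ball optimization oracle,'' in \emph{Proc. NeurIPS}, 2020.
\bibitem{ReSQue} Y. Carmon, A. Jambulapati, Y. Jin, Y. T. Lee, D. Liu, A. Sidford, and K. Tian, ``ReSQueing parallel and private stochastic convex optimization,'' in \emph{Proc. FOCS}, 2023.
\bibitem{KOS} I. Karmarkar, L. O'Carroll, and A. Sidford, ``Solving matrix games with near-optimal matvec complexity,'' preprint, 2026.
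\bibitem{KS} G. Kornowski and O. Shamir, ``The oracle complexity of simplex-based matrix games: Linear separability and Nash equilibria,'' in \emph{Proc. COLT}, 2025.
\bibitem{LZXYF} Y. Liu, H. Zhao, Y. Xu, P. Yue, and C. Fang, ``Accelerated gradient algorithms with adaptive subspace search for instance-faster optimization,'' preprint, 2023.
\bibitem{Dong} S. Dong, H. Jiang, Y. T. Lee, S. Padmanabhan, and G. Ye, ``Decomposable non-smooth convex optimization with nearly-linear gradient oracle complexity,'' in \emph{Proc. NeurIPS}, 2022.
\bibitem{Ghadiri} M. Ghadiri, Y. T. Lee, S. Padmanabhan, W. Swartworth, D. Woodruff, and G. Ye, ``Improving the bit complexity of communication for distributed convex optimization,'' arXiv:2403.19146, 2024.
\bibitem{InsideBall} Y. Carmon, A. Jambulapati, Y. Jin, and A. Sidford, ``Thinking inside the ball: Near-optimal minimization of the maximal loss,'' in \emph{Proc. COLT}, 2021.
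\bibitem{NW} N. Nisan and A. Wigderson, ``Rounds in communication complexity revisited,'' \emph{SIAM J. Comput.}, vol. 22, 1993.
\bibitem{Nesterov} Y. Nesterov, ``Smooth minimization of non-smooth functions,'' \emph{Math. Program.}, vol. 103, 2005.
\end{thebibliography}

\end{document}
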